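# Nearly Bit-Optimal Decentralized Nonsmooth Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information $n$ nodes must exchange to find a $(\delta,\epsilon)$-Goldstein stationary point of the average of their Lipschitz objectives on $\mathbb R^d$. Wan et al. (2026) use $O(\delta^{-1}\epsilon^{-3})$ samples and $\widetilde O(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ gossip rounds, where $\gamma$ is the spectral gap, and each round sends $d$ real numbers per edge. We show that in high dimension the right amount of communication is $\widetilde\Theta(d\delta^{-1}\epsilon^{-3/2})$ bits. For $\delta\gtrsim\epsilon$, we prove that every randomized protocol with a dimension-free number of queries sends $\Omega(d\delta^{-1}\epsilon^{-3/2})$ bits across any balanced cut, even with exact gradients and arbitrary encodings. Conversely, one algorithm simultaneously achieves $O(\delta^{-1}\epsilon^{-3})$ samples, $\widetilde O(\gamma^{-1/2}\delta^{-1}\min\{\epsilon^{-3},d^{1/4}\epsilon^{-3/2}\})$ rounds, and $\widetilde O(\gamma^{-1/2}d\delta^{-1}\epsilon^{-3/2})$ bits per edge. On a spanning tree, its cost per edge matches the lower bound up to one logarithm, which depends on neither $d$ nor $\delta$.

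## 1 Introduction

In decentralized stochastic optimization (DSO), the nodes of a network cooperate to solve
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi_i}[F_i(\mathbf x;\xi_i)].$$
Node $i$ samples gradients of $f_i$ and talks only to its neighbors. When the objectives are neither smooth nor convex, as with ReLU networks, the usual target is a $(\delta,\epsilon)$-Goldstein stationary point (Zhang et al., 2020).

Wan et al. (2026) recently reached this target with optimal sample complexity and a number of rounds that is only logarithmic in $d$. However, their messages are full vectors, so each edge carries more than one vector per sample. They leave the optimality of their communication cost open. We therefore ask how much communication the problem really needs.

We answer this question for the number of bits, and we reduce the number of rounds as well. The table omits logarithms and treats the Lipschitz constant, noise level and initial gap as constants.

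| | Samples | Rounds | Communication per edge |
|---|---|---|---|
| Wan et al. (2026) | $\delta^{-1}\epsilon^{-3}$ | $\gamma^{-1/2}\delta^{-1}\epsilon^{-3}$ | $\gamma^{-1/2}d\delta^{-1}\epsilon^{-3}$ reals |
| Corollary 1, gossip | $\delta^{-1}\epsilon^{-3}$ | $\gamma^{-1/2}\delta^{-1}\min\{\epsilon^{-3},d^{1/4}\epsilon^{-3/2}\}$ | $\gamma^{-1/2}d\delta^{-1}\epsilon^{-3/2}$ bits |
| Corollary 1, tree | $\delta^{-1}\epsilon^{-3}$ | $\mathrm{diam}\cdot\delta^{-1}\min\{\epsilon^{-3},d^{1/4}\epsilon^{-3/2}\}$ | $d\delta^{-1}\epsilon^{-3/2}$ bits |
| Theorem 2, lower bound | dimension-free | any | $d\delta^{-1}\epsilon^{-3/2}$ bits per balanced cut |

The lower bound links $\Theta(\delta^{-1}\epsilon^{-1})$ stages. To finish a stage, the two sides of the cut must in effect apply their private random rotations alternately $\Theta(\epsilon^{-1/2})$ times. We show that the number of bits controls the Frobenius norm of a triangular matrix that records their interaction. High powers of this matrix are tiny unless $\Omega(d\epsilon^{-1/2})$ bits have been sent. All stages use the same rotations, so every stage pays for the full dimension.

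The upper bound uses the fact that the Hessian of the smoothed objective has average eigenvalue $O(1/\delta)$, although its norm can be of order $\sqrt d/\delta$. Isotropic compression noise is therefore cheap. The nodes keep their momenta private and sketch only the difference between the average momentum and a public estimate. Giving this difference extra weight in the update keeps it small.

## 2 Related Work

We review the known complexity bounds and then the work on limited communication.

### 2.1 Nonsmooth Nonconvex Stochastic Optimization

Cutkosky et al. (2023) obtained the optimal $O(\delta^{-1}\epsilon^{-3})$ sample complexity by an online-to-nonconvex conversion. Zhang and Cutkosky (2024) related this conversion to momentum and introduced the exponential step scaling that we use. Kornowski (2026) proved a matching lower bound for zero-respecting methods with exact gradients.

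In the decentralized case, Lin et al. (2024) need $O(n^{1/2}d^{1/2}\mathrm{poly}(1/\gamma)\delta^{-1}\epsilon^{-2})$ rounds with function values. Sahinoglu and Shahrampour (2024) decentralized the conversion. Chen et al. (2026) added client sampling, mini-batches and accelerated gossip. Wan et al. (2026) removed the remaining polynomial dependence on $d$ by sharing the interpolation weight. We retain client sampling, smoothing and a shared weight. All these methods send full vectors. Zhang et al. (2026) allow compression and prove asymptotic convergence.

### 2.2 Optimization with Limited Communication

Common Gaussian sketches, and their analysis through the Hessian trace, come from Yue et al. (2023), who treat smooth problems. Compressing the difference from a learned reference is due to Mishchenko et al. (2019). Our alternation of exponential moves and gradient steps resembles continuized acceleration (Even et al., 2021). We also use subtractive dithering (Schuchman, 1964) and Chebyshev gossip (Scaman et al., 2017).

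The convex bit lower bounds of Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) are of order $d$ per node, up to logarithms. Tyurin (2026) counts transmitted coordinates for smooth nonconvex problems. Our construction borrows the two-machine quadratic chain of Arjevani and Shamir (2015), hidden random directions as in Carmon et al. (2020), and the gradual exposure of a random matrix as in Braverman et al. (2020).

## 3 Preliminaries

This section fixes the model and states two tools.

### 3.1 Problem Setup

The network is an undirected graph $\mathcal G$ on $n\ge2$ nodes. The following assumptions are implied by those of Wan et al. (2026).

**Assumption 1.** The gossip matrix $P$ is supported on $\mathcal G$, symmetric, doubly stochastic and positive semidefinite, with $\gamma=1-\sigma_2(P)>0$.

**Assumption 2.** Each $f_i$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta_f$.

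**Assumption 3.** For almost every $\mathbf x$, $\mathbb E\nabla F_i(\mathbf x;\xi_i)=\nabla f_i(\mathbf x)$ and $\mathbb E\|\nabla F_i(\mathbf x;\xi_i)\|^2\le G^2$.

**Definition 1.** Let $\partial_\delta f(\mathbf x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $\mathbf x$. Let $\|\nabla f(\mathbf x)\|_\delta$ be the least norm in this set. The point $\mathbf x$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(\mathbf x)\|_\delta\le\epsilon$.

We may assume $\epsilon\le L\le G$. Indeed, each $f_i$ is also $G$-Lipschitz, and every point is stationary if $\epsilon\ge L$. As in Wan et al. (2026), the nodes have common randomness and exact local arithmetic.

A *balanced cut* splits the nodes into two sides, each with at least $n/3$ nodes. For lower bounds we use the standard two-party model with public coins. Everything within a side is free except oracle queries. The coins and the bits sent so far determine which side sends the next bit or produces the output.

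### 3.2 Randomized Smoothing

Let $\Phi(\mathbf x)=\mathbb Ef(\mathbf x+\frac\delta2\mathbf u)$, where $\mathbf u$ is uniform in the unit ball.

**Lemma 1.** The function $\Phi$ is $L$-Lipschitz, $|\Phi-f|\le L\delta/2$, and $\nabla\Phi$ is $(2\sqrt dL/\delta)$-Lipschitz. If $f\in C^\infty$, then $|\operatorname{tr}\nabla^2\Phi|\le2dL/\delta$. Moreover, $\|\nabla f(\mathbf x)\|_\delta\le\|\nabla\Phi(\mathbf x)\|_{\delta/2}$ for every Lipschitz $f$.

*Proof.* The first two claims are immediate. The last follows from $\partial_{\delta/2}\Phi(\mathbf x)\subseteq\partial_\delta f(\mathbf x)$ (Kornowski and Shamir, 2024, Lemma 4).

For $\mathbf v$ uniform on the unit sphere, the divergence theorem gives $\nabla\Phi(\mathbf x)=\frac{2d}\delta\mathbb E[f(\mathbf x+\frac\delta2\mathbf v)\mathbf v]$. If $f$ is smooth, then $\nabla^2\Phi(\mathbf x)=\frac{2d}\delta\mathbb E[\nabla f(\mathbf x+\frac\delta2\mathbf v)\mathbf v^\top]$. This bounds the trace. It also bounds the norm, because $\mathbb E|\langle\mathbf v,\mathbf a\rangle|\le\|\mathbf a\|/\sqrt d$. For general $f$, mollify. By the first formula, the resulting gradients converge uniformly to $\nabla\Phi$. ∎

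### 3.3 Exact Summation

Our algorithm communicates only to add integers. This can be done exactly, so all nodes hold the same iterate.

**Lemma 2.** Suppose each node holds an integer in $[-M,M]$, where $M\ge1$. Under Assumption 1, all nodes can learn the sum in $O(\gamma^{-1/2}\log(nM))$ gossip rounds with messages of $O(\log(nM/\gamma))$ bits. On a breadth-first spanning tree, $2\,\mathrm{diam}(\mathcal G)$ rounds and a total of $O(\log(nM))$ bits per edge suffice.

## 4 Our Sketched Momentum Method and Its Optimality

We describe the algorithm and then give the upper and lower bounds. The longer proofs are in the appendix.

### 4.1 Detailed Procedure

Suppose node $i$ holds $\mathbf a_i$ and all nodes know $\mathbf p$. Algorithm 1 estimates $\frac1n\sum_i\mathbf a_i-\mathbf p$ from $k$ integer sums. Here $\zeta$ is the quantization step and $[\cdot]_M$ is truncation to $[-M,M]$. Put
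$$\omega=1+(d+1)/k,\qquad\alpha=1/\omega.$$

**Algorithm 1: $\mathrm{Sketch}(\{\mathbf a_i\},\mathbf p)$**

1. Draw independent shared $\boldsymbol\phi_j\sim\mathcal N(\mathbf 0,I_d)$ and $\theta_{ij}\sim\mathrm{Unif}[0,1)$ for $i\in[n]$, $j\in[k]$.
2. Node $i$ computes $z_{ij}=\lfloor[\langle\boldsymbol\phi_j,\mathbf a_i\rangle/\zeta]_M+\theta_{ij}\rfloor$.
3. Compute the $k$ sums $\sum_iz_{ij}$ in parallel by Lemma 2.
4. Set $c_j=\frac\zeta n\sum_i(z_{ij}-\theta_{ij}+\frac12)-\langle\boldsymbol\phi_j,\mathbf p\rangle$ and return $\frac1k\sum_jc_j\boldsymbol\phi_j$.

In the main algorithm, the private momenta have average $\mathbf m$, the public estimate is $\mathbf p$, and the residual is $\mathbf r=\mathbf m-\mathbf p$. Ordinary momentum would move along $-(\mathbf p+\mathbf r)$. We move roughly along $-(\mathbf p+2\mathbf r)$. The second copy of $\mathbf r$ lets the objective pay for any growth of $\|\mathbf r\|^2$. As a result, $\|\mathbf r\|^2$ scales on average like $\omega$ rather than $\omega^2$. In moderate dimension, an additional sketched gradient step allows larger batches and fewer rounds.

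Below, $\mathrm{clip}_\tau$ is projection onto the ball of radius $\tau$.

**Algorithm 2: Decentralized Sketched Momentum**

Set $\mathbf x_0=\mathbf p_0=\mathbf m_{0,i}=\mathbf 0$. For $t=1,\dots,N$:

1. Set $\hat{\mathbf r}_t=\mathrm{Sketch}(\{\mathbf m_{t-1,i}\},\mathbf p_{t-1})$ and $\Delta_t=-\eta(\mathbf p_{t-1}+(2-\alpha)\hat{\mathbf r}_t)$.
2. Draw shared $s_t\sim\mathrm{Exp}(1)$ and set $\mathbf w_t=\mathbf x_{t-1}+s_t\Delta_t$.
3. For $l\in[b]$, independently draw a uniform node $i_l$, a uniform $\mathbf u_l$ in the unit ball, and a sample $\xi_l$ at that node. Set
$$\mathbf g_{t,i}=\frac nb\sum_{l:\,i_l=i}\mathrm{clip}_\tau\big(\nabla F_i(\mathbf w_t+\tfrac\delta2\mathbf u_l;\xi_l)\big).$$
4. Set $\mathbf m_{t,i}=\beta(\mathbf m_{t-1,i}+\mathbf g_{t,i})$ and $\mathbf p_t=\beta(\mathbf p_{t-1}+\alpha\hat{\mathbf r}_t)$.
5. Set $\hat{\mathbf g}_t=\mathrm{Sketch}(\{\mathbf g_{t,i}\},\mathbf 0)$ and $\mathbf x_t=\mathbf w_t-\lambda\hat{\mathbf g}_t$.

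Every node returns $\mathbf w=\mathbf w_t$ for a shared uniform $t\in[N]$.

### 4.2 Theoretical Guarantees

We first record the properties of the sketch. Part (iii) says that its noise experiences curvature $O(L/\delta)$, with no factor $\sqrt d$.

**Proposition 1.** Let $\|\mathbf a_i\|\le B$, let $M\ge2B^2/\zeta^2$ be an integer, and put $\mathbf r=\frac1n\sum_i\mathbf a_i-\mathbf p$. The output $\hat{\mathbf r}$ of Algorithm 1 satisfies:

(i) $\|\mathbb E\hat{\mathbf r}-\mathbf r\|\le\zeta$ and $\mathbb E\|\hat{\mathbf r}\|^2\le2\omega(\|\mathbf r\|^2+\zeta^2)$;

(ii) $\mathbb E\|\mathbf r-\alpha\hat{\mathbf r}\|^2\le(1-\alpha/2)\|\mathbf r\|^2+2\zeta^2$;

(iii) for all fixed $\mathbf y\in\mathbb R^d$ and $h\in\mathbb R$,
$$|\mathbb E\langle\nabla\Phi(\mathbf y+h\hat{\mathbf r}),\hat{\mathbf r}-\mathbf r\rangle|\le L\zeta+\frac{12|h|\omega L}\delta(\|\mathbf r\|^2+\zeta^2).$$

For a sufficiently large absolute constant $C_0\ge20$, choose
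$$\begin{gathered}\mu=\min\{d^{1/4},(L/\epsilon)^{3/2}\},\quad\nu^2=\mu L^{1/2}\epsilon^{3/2},\quad k=\lceil d/\mu\rceil,\quad b=\lceil G^2/\nu^2\rceil,\\ T=\lceil(C_0\nu/\epsilon)^2\rceil,\quad\beta=\frac T{T+1},\quad\eta=\frac\delta{\nu T^{3/2}},\quad N=\Big\lceil\frac{\Delta_f+L\delta}{\eta\nu^2}\Big\rceil,\\ \tau=G^2T/\nu,\quad\zeta=\nu^2/L,\quad M=\lceil2(n\tau T/\zeta)^2\rceil,\quad\lambda=4\eta\,\mathbf 1\{\nu<L\}.\end{gathered}\tag{1}$$

**Theorem 1.** Under Assumptions 1–3, Algorithm 2 with parameters (1) satisfies $\mathbb E\|\nabla f(\mathbf w)\|_\delta\le\epsilon$.

**Corollary 1.** Let $A=\Delta_f+L\delta$, $\iota=\log(nG/\epsilon)$ and $V=dA\sqrt L\,\delta^{-1}\epsilon^{-3/2}$. Algorithm 2 uses $O(AG^2\delta^{-1}\epsilon^{-3})$ samples and
$$N=O\Big(\frac A\delta\min\Big\{\frac{L^2}{\epsilon^3},\frac{d^{1/4}\sqrt L}{\epsilon^{3/2}}\Big\}\Big)$$
iterations. With gossip, it uses $O(\gamma^{-1/2}N\iota)$ rounds and $O(\gamma^{-1/2}V\iota(\iota+\log\gamma^{-1}))$ bits per edge. With a spanning tree, it uses $O(\mathrm{diam}(\mathcal G)N)$ rounds and $O(V\iota)$ bits per edge.

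*Proof.* Since $\epsilon\le\nu\le L\le G$, we have $N=O(A\nu^2\delta^{-1}\epsilon^{-3})$ and $b\le2G^2/\nu^2$. This bounds $N$ and $Nb$. There are $2N$ sketches, each with $k\le2d/\mu$ parallel sums, and $Nk=O(V)$. Finally, $\log(nM)=O(\iota)$, so Lemma 2 gives the claims. ∎

**Remark.** The sample bound is that of Wan et al. (2026). Up to logarithms, the volume is smaller by a factor $\epsilon^{-3/2}$ in every dimension, and there are fewer rounds whenever $d\ll\epsilon^{-6}$.

The proof only needs unbiased estimates of the smoothed gradients with second moment $G^2$. Under their sample-wise Lipschitz assumption, the two-point estimator has $G^2=O(dL^2)$ (Kornowski and Shamir, 2024). Hence $O(d\delta^{-1}\epsilon^{-3})$ function values suffice, with the same communication up to logarithms. This gives the zeroth-order extension that they ask about.

The next theorem shows that no encoding can substantially reduce the volume.

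**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let
$$\epsilon\le c\min\{L,\ \Delta_f/\delta,\ \delta L^2/\Delta_f\},\qquad N_0\ge1,\qquad d\ge(N_0L/\epsilon)^C,$$
and fix a balanced cut. Consider a randomized protocol that makes at most $N_0$ queries, each returning the exact value and gradient of a local objective. Suppose it achieves $\mathbb E\|\nabla f(\mathbf w)\|_\delta\le\epsilon$ on all $C^1$ instances satisfying Assumption 2. Then, in the worst case, it sends at least
$$c\,\frac{d\,\Delta_f\sqrt L}{\delta\,\epsilon^{3/2}}$$
bits across the cut.

**Remark.** The range of $\epsilon$ is the same as in the query lower bound of Kornowski (2026). Suppose $\Delta_f\ge L\delta$ and the graph has a balanced cut with $O(1)$ edges, as paths and rings do. Then Theorem 2 and Corollary 1 determine the optimal number of bits per edge, jointly in $d,\Delta_f,L,\delta,\epsilon$, up to the factor $O(\iota)$.

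## 5 Conclusion and Future Work

In high dimension, Goldstein stationarity costs $\widetilde\Theta(d\delta^{-1}\epsilon^{-3/2})$ bits across a bottleneck of the network. This cost is compatible with optimal sample complexity and an improved number of rounds.

Several questions remain. We do not claim that our number of rounds is optimal. The lower bound does not cover $\delta\ll\epsilon$ or unlimited local queries. It also does not determine the total traffic in a large well-connected network. Finally, our sketches use many shared Gaussian variables and $O((d+n)k)$ local operations, so structured sketches would be useful.

## A Proof of Theorem 1

In Appendices A and B, $C$ denotes absolute constants that do not depend on $C_0$. From (1) we have $\eta\le\delta/(C_0^3\mu^2L)$ and
$$\zeta\le\nu,\quad\omega\le3\mu\le T\le N,\quad\frac{\eta\omega^2L}\delta\le\frac1{400},\quad\text{and}\quad\frac{\eta\sqrt dL}\delta\le\frac1{200}\ \text{ if }\nu<L.\tag{2}$$
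All local inputs to the sketches have norm at most $n\tau T$, so Proposition 1 applies.

Let $\mathbf m_t$ and $\mathbf g_t$ be the averages over the nodes. Put $\mathbf r_t=\mathbf m_t-\mathbf p_t$ and $\nabla_t=\nabla\Phi(\mathbf w_t)$. Before clipping, each sample is unbiased for $\nabla_t$, and clipping moves a vector $\mathbf v$ by at most $\|\mathbf v\|^2/\tau$. Conditionally on everything before the $t$-th batch, we can therefore write
$$\mathbf g_t=\nabla_t+\mathbf e_t+\mathbf n_t,\qquad\|\mathbf e_t\|\le\nu/T,\quad\mathbb E\mathbf n_t=\mathbf 0,\quad\mathbb E\|\mathbf n_t\|^2\le\nu^2,\tag{3}$$
where $\mathbf e_t$ is the conditional bias. In particular, $\mathbb E\|\mathbf g_t\|^2\le2\|\nabla_t\|^2+3\nu^2$ under the same conditioning.

**Lemma 3.** Algorithm 2 satisfies
$$\mathbb E\|\mathbf m_N\|^2+\sum_{t=1}^N\mathbb E\Big[\frac{\|\mathbf m_t\|^2}T+\frac{\|\mathbf r_{t-1}\|^2}\omega+\|\nabla_t\|^2\Big]\le C\nu^2N.$$

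Our steps are unbounded, so fixed epochs need not stay in small balls. We use a random partition of time instead.

Set $\mathbf w_0=\mathbf g_0=\hat{\mathbf g}_0=\mathbf 0$ and write
$$\mathbf w_t-\mathbf w_{t-1}=-\lambda\hat{\mathbf g}_{t-1}+s_t\Delta_t=\mathbf v_t+\mathbf y_t.$$
Here $\mathbf v_t$ is obtained by replacing each of the two sketches by its mean given its inputs. Thus $(\mathbf y_t)$ is a martingale difference sequence. By Proposition 1(i),
$$\|\mathbf v_t\|\le4\eta(\|\mathbf g_{t-1}\|+\nu)+\eta s_t(\|\mathbf m_{t-1}\|+\|\mathbf r_{t-1}\|+2\nu).$$
Proposition 1(i), Lemma 3 and (2) give
$$\sum_t\mathbb E\|\mathbf v_t\|^2\le C\eta^2\nu^2TN=\frac{C\delta^2N}{T^2},\qquad\sum_t\mathbb E\|\mathbf y_t\|^2\le C\eta^2\omega^2\nu^2N\le\frac{C\delta^2\nu N}{LT^{3/2}}.\tag{4}$$

Let $\ell_t=1/T+4\|\mathbf v_t\|/\delta$, so that $\sum_t\mathbb E\ell_t^2\le CN/T^2$. Draw an independent $U\sim\mathrm{Unif}[0,1]$. Call $t$ a *break* if the interval $(U+\sum_{s<t}\ell_s,\ U+\sum_{s\le t}\ell_s]$ contains an integer. Given the run, this has probability at most $\ell_t$.

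A *block* is a maximal interval of indices without a break. The expected number of blocks is at most $CN/T$. Each block $I$ has $\sum_{t\in I}\ell_t<1$, and hence $|I|<T$ and $\sum_{t\in I}\|\mathbf v_t\|<\delta/4$.

Let $\mathbf Y_t=\sum_{s\le t}\mathbf y_s$. Call $t$ *exceptional* if $\|\mathbf Y_s-\mathbf Y_t\|>\delta/4$ for some $s\in[N]$ with $|s-t|<T$. Apply Doob's maximal inequality from the left end of each window, with threshold $\delta/8$. By (4), the number $X$ of exceptional indices satisfies
$$\mathbb EX\le\frac{128T}{\delta^2}\sum_t\mathbb E\|\mathbf y_t\|^2\le\frac{C\nu N}{L\sqrt T}.\tag{5}$$

If $t\in I$ is not exceptional, all $\mathbf w_s$ with $s\in I$ lie within $\delta/2$ of $\mathbf w_t$. Then $\|\nabla\Phi(\mathbf w_t)\|_{\delta/2}\le|I|^{-1}\|\sum_{s\in I}\nabla_s\|$. Using (3) and $\mathbf g_t=\mathbf m_t-\mathbf m_{t-1}+\mathbf m_t/T$, we obtain
$$\begin{aligned}\sum_t\|\nabla\Phi(\mathbf w_t)\|_{\delta/2}\le{}&LX+\|\mathbf m_N\|+\frac1T\sum_t(\|\mathbf m_t\|+\nu)\\&+\sum_{t\text{ break}}(\|\mathbf m_{t-1}\|+\|\mathbf m_t\|+\|\nabla_t\|)+\sum_I\Big\|\sum_{t\in I}\mathbf n_t\Big\|.\end{aligned}$$

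Each of the five terms has expectation at most $C\nu N/\sqrt T$. For the first three, use (5), Lemma 3 and $N\ge T$. For the fourth, bound the probability of a break by $\ell_t$ and apply Cauchy–Schwarz, which gives $C\sqrt{N/T^2}\sqrt{\nu^2TN}$.

For the fifth, note that whether $s<t$ lie in the same block is determined before the $t$-th batch. The cross terms therefore vanish, and $\mathbb E\sum_I\|\sum_{t\in I}\mathbf n_t\|^2\le\nu^2N$. Cauchy–Schwarz gives the bound $C\sqrt{N/T}\sqrt{\nu^2N}$.

By Lemma 1, $\mathbb E\|\nabla f(\mathbf w)\|_\delta\le C\nu/\sqrt T\le C\epsilon/C_0$. Choosing $C_0\ge C$ completes the proof. ∎

## B Proof of Lemma 3

Condition on the first $t-1$ iterations. We first show that
$$\mathbb E\Big[\frac{\Phi(\mathbf x_t)-\Phi(\mathbf w_t)}\eta+\|\mathbf g_t\|^2\Big]\le-\mathbb E\|\nabla_t\|^2+C\nu^2.\tag{6}$$
If $\nu=L$, this follows from $\mathbf x_t=\mathbf w_t$ and $\|\nabla_t\|\le\nu$.

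Otherwise $\lambda=4\eta$. Integrate Proposition 1(iii) along the segment from $\mathbf w_t-\lambda\mathbf g_t$ to $\mathbf x_t$, with $\mathbf y=\mathbf w_t-(1-s)\lambda\mathbf g_t$ and $h=-s\lambda$ for $s\in[0,1]$. This gives
$$\mathbb E[\Phi(\mathbf x_t)-\Phi(\mathbf w_t-\lambda\mathbf g_t)]\le\lambda L\zeta+\frac{6\lambda^2\omega L}\delta(\mathbb E\|\mathbf g_t\|^2+\zeta^2).$$
By smoothness,
$$\Phi(\mathbf w_t-\lambda\mathbf g_t)-\Phi(\mathbf w_t)\le-\lambda\langle\nabla_t,\mathbf g_t\rangle+\frac{\lambda^2\sqrt dL}\delta\|\mathbf g_t\|^2.$$
By (2) and $L\zeta=\nu^2$, the left side of (6) is at most $\mathbb E[-4\langle\nabla_t,\mathbf g_t\rangle+1.32\|\mathbf g_t\|^2]+C\nu^2$. Now (3) and $4\nu\|\nabla_t\|\le\frac14\|\nabla_t\|^2+16\nu^2$ give (6).

Define the potential
$$\Psi_t=\frac{\Phi(\mathbf x_t)}\eta+\frac12\|\mathbf m_t\|^2+\frac12\|\mathbf r_t\|^2.$$
Write $\mathbf m=\mathbf m_{t-1}$, $\mathbf r=\mathbf r_{t-1}$ and $\mathbf r'=\mathbf r-\alpha\hat{\mathbf r}_t$. We have $\mathbf m_t=\beta(\mathbf m+\mathbf g_t)$, $\mathbf r_t=\beta(\mathbf r'+\mathbf g_t)$ and $\beta^{-2}\ge1+2/T$. Hence
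$$\Big(\frac12+\frac1T\Big)\|\mathbf m_t\|^2+\frac12\|\mathbf r_t\|^2\le\frac12\|\mathbf m\|^2+\frac12\|\mathbf r'\|^2+\langle\mathbf g_t,\mathbf m+\mathbf r'\rangle+\|\mathbf g_t\|^2.$$

Integration by parts in $s_t$ gives $\mathbb E[\Phi(\mathbf w_t)-\Phi(\mathbf x_{t-1})]=\mathbb E\langle\nabla_t,\Delta_t\rangle$. The update direction satisfies
$$\Delta_t/\eta+\mathbf m+\mathbf r'=2(\mathbf r-\hat{\mathbf r}_t).$$
Combining these facts with (3), (6) and Proposition 1(ii), we get
$$\begin{aligned}\mathbb E\Big[\Psi_t+\frac{\|\mathbf m_t\|^2}T+\|\nabla_t\|^2\Big]\le{}&\Psi_{t-1}-\frac\alpha4\|\mathbf r\|^2+C\nu^2\\&+2\mathbb E\langle\nabla_t,\mathbf r-\hat{\mathbf r}_t\rangle+\mathbb E\langle\mathbf e_t,\mathbf m+\mathbf r'\rangle.\end{aligned}$$

Apply Proposition 1(iii) conditionally on $s_t$, with $|h|\le2\eta s_t$. By (2),
$$2\mathbb E\langle\nabla_t,\mathbf r-\hat{\mathbf r}_t\rangle\le2\nu^2+\frac{48\eta\omega L}\delta(\|\mathbf r\|^2+\nu^2)\le\frac\alpha8\|\mathbf r\|^2+3\nu^2.$$
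Since $1/T\le\alpha$, we also have
$$\mathbb E\langle\mathbf e_t,\mathbf m+\mathbf r'\rangle\le\frac\nu T(\|\mathbf m\|+\|\mathbf r\|+2\nu)\le\frac{\|\mathbf m\|^2}{2T}+\frac\alpha{16}\|\mathbf r\|^2+C\nu^2.$$
Take full expectations and sum over $t$. The lemma follows from $\mathbf m_0=\mathbf r_0=\mathbf 0$ and $(\Phi(\mathbf 0)-\inf\Phi)/\eta\le(\Delta_f+L\delta)/\eta\le\nu^2N$. ∎

## C Proof of Proposition 1

For any real $a$ and uniform $\theta$, the error $\lfloor a+\theta\rfloor-\theta+\frac12-a$ is uniform on $(-\frac12,\frac12]$. Thus
$$c_j=\frac1n\sum_i[\langle\boldsymbol\phi_j,\mathbf a_i\rangle]_{M\zeta}-\langle\boldsymbol\phi_j,\mathbf p\rangle+e_j,$$
where $|e_j|\le\zeta/2$ and the $e_j$ are independent of one another and of all the Gaussian vectors. With $e_j$ fixed, $c_j$ is a Lipschitz function of $\boldsymbol\phi_j$. Write $\nabla c_j$ for its gradient.

Each $X=\langle\boldsymbol\phi_j,\mathbf a_i\rangle$ is a centered Gaussian with variance at most $B^2$. Truncation changes it by at most $X^2/(4M\zeta)$, and the indicator of truncation is at most $|X|/(M\zeta)$. Since $\mathbb EX^4\le3B^4$ and $\mathbb EX^8\le105B^8$, Minkowski's inequality gives
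$$\mathbb E|c_j-\langle\boldsymbol\phi_j,\mathbf r\rangle|^4\le\zeta^4,\qquad\mathbb E\|\nabla c_j-\mathbf r\|^4\le\zeta^4.\tag{7}$$

Gaussian integration by parts gives $\mathbb E\hat{\mathbf r}=\mathbb E\nabla c_1$, which proves the first claim of (i). The ideal sketch $\mathbf r^\circ=\frac1k\sum_j\langle\boldsymbol\phi_j,\mathbf r\rangle\boldsymbol\phi_j$ has mean $\mathbf r$ and second moment $\omega\|\mathbf r\|^2$. By independence, (7) and $\mathbb E\|\boldsymbol\phi_j\|^4\le(d+1)^2$,
$$\mathbb E\|\hat{\mathbf r}-\mathbf r^\circ\|^2\le\zeta^2+(d+1)\zeta^2/k=\omega\zeta^2.$$
This proves the second claim of (i).

Next, $\mathbb E\|\mathbf r-\alpha\mathbf r^\circ\|^2=(1-\alpha)\|\mathbf r\|^2$, so
$$(\mathbb E\|\mathbf r-\alpha\hat{\mathbf r}\|^2)^{1/2}\le\Big(1-\frac\alpha2\Big)\|\mathbf r\|+\frac\alpha2\cdot\frac{2\zeta}{\sqrt\alpha}.$$
Convexity of the square gives (ii).

For (iii), we may assume $f\in C^\infty$ by the approximation in Lemma 1. Evaluate all derivatives of $\Phi$ at $\mathbf y+h\hat{\mathbf r}$. Integration by parts in $\boldsymbol\phi_j$ gives
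$$\mathbb E\langle\nabla\Phi,c_j\boldsymbol\phi_j-\mathbf r\rangle=\mathbb E\langle\nabla\Phi,\nabla c_j-\mathbf r\rangle+\frac hk\mathbb E\big[c_j^2\operatorname{tr}\nabla^2\Phi+c_j\nabla c_j^\top\nabla^2\Phi\,\boldsymbol\phi_j\big].$$
The first term on the right has absolute value at most $L\zeta$. By (7), $\mathbb Ec_j^2\le(\|\mathbf r\|+\zeta)^2$ and $\mathbb E[\|\nabla c_j\|^2\|\boldsymbol\phi_j\|^2]\le4d(\|\mathbf r\|+\zeta)^2$. By Lemma 1, the second term has absolute value at most $\frac{|h|}k\cdot\frac{2dL}\delta\cdot3(\|\mathbf r\|+\zeta)^2$. Average over $j$ and use $d/k\le\omega$. ∎

## D Proof of Theorem 2

Appendices D–F use their own notation. Fix an integer $m$ larger than a suitable absolute constant, and an integer $1\le K\le m^4$. Put $\kappa=m^2$ and $p=\lfloor d/3\rfloor$. Write points as $z=(x,y)\in\mathbb R^{2p}\times\mathbb R^{d-2p}$.

Let $U_1,U_2$ be independent Haar orthogonal $p\times p$ matrices. For $o\in\{1,2\}$, define
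$$A_o=\begin{pmatrix}0&U_o^\top\\U_o&0\end{pmatrix},\qquad Q=I+\kappa(2I-A_1-A_2)\succeq I.$$
Each $A_o$ is a symmetric involution that exchanges the two halves of $\mathbb R^{2p}$.

Let $o(j)=1$ for odd $j$ and $o(j)=2$ for even $j$. For each $k\in[K]$, draw an independent uniform unit *seed* $v^k_0$ in the first half. Define $v^k_j$ for all $j\in\mathbb Z$ by $v^k_j=A_{o(j)}v^k_{j-1}$, and set
$$a_k=\frac1{\sqrt m}\sum_{j=1}^mv^k_j,\qquad b_k=\frac1{\sqrt m}\sum_{j=2m+1}^{3m}v^k_j.$$
Independently, draw a uniform orthonormal family $u_1,\dots,u_K$ in $\mathbb R^{d-2p}$, and write $y_k=\langle u_k,y\rangle$. Call the instance *regular* if
$$\|a_k\|\le2,\qquad\|b_k\|\le2,\qquad\langle b_k,Q^{-1}a_k\rangle\ge1/50\qquad\text{for all }k.$$

We use the ramps $\rho_{a,b}(t)=\int_{-\infty}^t(1-\mathrm{dist}(s,[a,b]))_+\,ds$. Such a ramp is $C^1$ and vanishes for $t\le a-1$. It has slope $1$ on $[a,b]$ and equals $b-a+1$ for $t\ge b+1$. Define
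$$\theta_0=1,\qquad\theta_k=\rho_{7,7}(y_k),\qquad\chi_k=\theta_{k-1}\prod_{i=k}^K(1-\theta_i),$$
$$\psi_k=500\,\rho_{-2300,2300}(\langle a_k,x\rangle)+7\,\rho_{3,3}(\langle b_k,x\rangle)\,\rho_{-3,5}(y_k),$$
$$H(z)=\sum_{k=1}^K\chi_k\psi_k+(\psi_*+13)\sum_{k=1}^K\rho_{3,11}(y_k).$$
Here $\psi_*=500\cdot4601+63$ bounds every $\psi_k$. Informally, stage $k$ pushes $x$ along $a_k$. A quadratic penalty transmits this push to $b_k$, which raises $y_k$ and starts the next stage.

We have $\sum_k\chi_k=1-\theta_K\le1$. The sum $\sum_k\chi_k\psi_k$ is affine in each $\theta_i\in[0,1]$ and takes values in $[0,\psi_*]$. Its derivative in $\theta_i$ is therefore at most $\psi_*$ in absolute value. On regular instances, for an absolute constant $C_1$,
$$0\le H\le C_1K,\qquad\|\nabla_xH\|\le C_1,\qquad\|\nabla H\|\le C_1\sqrt K.\tag{8}$$

Let $h_S(t)=t^2/2$ for $0\le t\le S$, and $h_S(t)=St-S^2/2$ for $t>S$. Fix an absolute $S>2$ with $8S+(C_1+2)^2/2<(S-2)^2/2$. Let $R=C_2\kappa$ for a large absolute $C_2$. The two sides receive
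$$\bar f_o(z)=\kappa\,h_S(\|x-A_ox\|)+h_R(\|z\|)-\big(1-\rho_{2,2}(\|z\|/R)\big)H(z),\tag{9}$$
and we set $\bar f=(\bar f_1+\bar f_2)/2$.

By (8) and $K\le\kappa^2$, the last term of (9) is $2C_1\kappa$-Lipschitz on regular instances. Each $\bar f_o$ is then $C^1$ and $C_3\kappa$-Lipschitz for an absolute $C_3$. Moreover, $\bar f(0)-\inf\bar f\le C_1K$.

**Lemma 4.** On a regular instance, $\|\nabla\bar f(z)\|_1\le1$ implies $\|z\|\le R$ and $y_K>10$.

**Lemma 5.** Let $J=2(N_0+1)+m^6$ and $d\ge J^{C_4}$ for a large absolute $C_4$. Suppose a protocol for $(\bar f_1,\bar f_2)$ makes at most $N_0$ queries and sends fewer than $K\lfloor pm/100\rfloor$ bits. With probability at least $0.9$, the instance is regular and the output satisfies $\|z\|>R$ or $y_K<2$.

To deduce the theorem, choose
$$m=\Big\lfloor\sqrt{L/(3C_3\epsilon)}\Big\rfloor,\qquad K=\lfloor\Delta_f/(2C_1\delta\epsilon)\rfloor.$$
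The hypotheses ensure that $m$ is large, $1\le K\le m^4$, and $d\ge J^{C_4}$. If side $o$ has $n_o$ nodes, give each of them the function $(n/n_o)\epsilon\delta\bar f_o(z/\delta)$. Then $f(z)=2\epsilon\delta\bar f(z/\delta)$, and regular instances satisfy Assumption 2.

Suppose the protocol sends fewer than $K\lfloor pm/100\rfloor$ bits on valid instances. By halting it when necessary, we may assume it respects both budgets for arbitrary answers and messages. By Lemmas 4 and 5 and averaging, on some regular instance its output has $\|\nabla f(\mathbf w)\|_\delta>2\epsilon$ with probability at least $0.9$. This contradicts its guarantee. Finally,
$$K\lfloor pm/100\rfloor=\Omega\big(d\Delta_f\sqrt L\,\delta^{-1}\epsilon^{-3/2}\big).\qquad∎$$

## E Proof of Lemma 4

Let $g$ be a convex combination of gradients $\nabla\bar f(z')$, with $\|z'-z\|\le1$ and $\|g\|\le1$. Let $(\bar x,\bar y)$ be the same combination of the points $z'=(x',y')$. If $\phi$ is convex, differentiable and $\ell$-Lipschitz with $\phi(0)=0$, then
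$$\langle\nabla\phi(z'),z\rangle\ge\phi(z')-\ell\ge\phi(z)-2\ell.\tag{10}$$
We apply this to $h_R(\|z\|)$ with $\ell=R$, and to $\phi_o(x)=h_S(\|x-A_ox\|)$ with $\ell=2S$.

*Step 1: the cutoff is inactive.* Suppose $\|z\|\ge R-1$. Then $h_R(\|z\|)\ge(R-1)\|z\|/2$, so
$$\|z\|\ge\langle g,z\rangle\ge-4S\kappa+(R-1)\|z\|/2-2R-2C_1\kappa\|z\|.$$
This is impossible for large $C_2$. Hence $\|z\|<R-1$. On the unit ball around $z$, the last two terms of (9) thus equal $\|z'\|^2/2-H(z')$.

*Step 2: the penalties are quadratic.* Testing $g$ against $(x,0)$ and using (8) and (10) gives
$$\|x\|\ge\frac\kappa2\sum_o(\phi_o(x)-4S)+\|x\|^2-(C_1+1)\|x\|.$$
Thus $\phi_o(x)\le8S+(C_1+2)^2/2<(S-2)^2/2$. It follows that $\|x'-A_ox'\|<S$ throughout the ball. Since $(I-A_o)^2=2(I-A_o)$, on this ball
$$\nabla\bar f(z')=(Qx',y')-\nabla H(z').\tag{11}$$

*Step 3: the gates are constant.* If $y_k\in[4,10]$, then $y'_k\in[3,11]$. The derivative of $\bar f$ along $u_k$ is then at most $11+\psi_*-(\psi_*+13)=-2$ throughout the ball. This contradicts $\|g\|\le1$. So each $y_k$ is below $4$ or above $10$, and each $\theta_k$ is identically $0$ or $1$ near the ball.

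*Step 4: no stage is active.* Suppose $y_K<4$. Let $k-1$ be the largest index with $\theta_{k-1}=1$. Near the ball, $\chi_k=1$ and all other $\chi_j$ vanish. Consequently,
$$\partial_{y_k}H(z')\ge7\rho_{3,3}(\langle b_k,x'\rangle)\rho'_{-3,5}(y'_k)\ge0.\tag{12}$$
By (11), $\bar y_k\ge-1$, so $y'_k\in[-3,5]$ throughout the ball.

Averaging the $x$-part of (11) gives
$$Q\bar x=\lambda_1a_k+\lambda_2b_k+e,\qquad0\le\lambda_1\le500,\quad0\le\lambda_2\le63,\quad\|e\|\le1.$$
Hence $\|\bar x\|\le1127$ and $|\langle a_k,x'\rangle|\le2258$, which forces $\lambda_1=500$. Regularity and $Q\succeq I$ then give $\langle b_k,\bar x\rangle\ge10-2=8$. Therefore $\langle b_k,x'\rangle\ge4$ throughout the ball.

By (11) and (12), the component of $g$ along $u_k$ is at most $5-7=-2$. This contradiction shows that $y_K>10$. ∎

## F Proof of Lemma 5

Fix all the coins of the protocol. Treat its output as one more query followed by a dummy bit, and put $N=N_0+1$. Each side may postpone its queries until just before it next sends a bit. Divide the run into $K$ phases of $B=\lfloor pm/100\rfloor$ bits, some possibly incomplete or empty. A query belongs to the phase of the bit that follows it.

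*Step 1: a modified experiment.* Obtain $H_k$ from $H$ by replacing $y_k,\dots,y_K$ and $\langle b_k,x\rangle$ by zero. This function involves only $a_1,\dots,a_k$ and the $b_i,u_i$ with $i<k$. In phase $k$, answer all queries using $H_k$ in place of $H$.

The answer is the true one if $\|z\|>3R$, or if
$$\langle b_k,x\rangle<2\quad\text{and}\quad y_i<2\ \text{ for all }i\ge k.\tag{13}$$
It suffices to show that, with probability $0.9$, the instance is regular and every query of the modified run with $\|z\|\le3R$ satisfies (13). The two runs then agree by induction.

In the modified run, the vectors $u_i$ with $i\ge k$ can be drawn after phase $k$. For such a query, $\mathbb Ey_i^2\le9R^2/(p-K)$. The conditions on the $y_i$ therefore fail with total probability $O(NKR^2/p)$.

*Step 2: exposing the matrices.* Call a vector *pure* if it lies in one half of $\mathbb R^{2p}$. Let $S_o$ be the span of the probes of $A_o$ made so far and their answers. A new *probe* is a pure unit vector $q\perp S_o$, and its *answer* is $w=A_oq$.

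Multiplying a pure vector by $A_o$ takes at most one probe. A query by side $o$ needs only $A_ox$, so it takes at most two. By Haar invariance, the two matrices remain independent given the exposed data. Each new answer is uniform on the unit sphere of the opposite half intersected with $S_o^\perp$.

For each $k$ in turn, do the following:

1. Draw $v^k_0$ and compute $v^k_1,\dots,v^k_m$.
2. Run phase $k$.
3. Compute $v^k_{m+1},\dots,v^k_{m^2}$ and draw $u_k$.

For fixed $k$, call the probes made in these steps *parts 1, 2 and 3*. Call all earlier probes *part 0*. There are at most $J$ probes in total, so each answer is uniform in a subspace of dimension at least $p-J$.

Put $\vartheta=p^{-1/4}$. By Chebyshev's inequality, the following holds except with probability $O(J^2p^{-1/2})$:

> (∗) Every seed or answer $w$ satisfies $|\langle w,v\rangle|\le\vartheta\|v\|$ whenever $v$ is a seed, probe, answer, or $x$-part of a query determined before $w$.

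*Step 3: few bits give little overlap.* Condition on everything before part 2 of phase $k$, and fix a string $\pi\in\{0,1\}^B$. Run each side separately as though the bits of this phase were $\pi$. The two runs are conditionally independent, since each depends only on its own matrix.

Fix the run of side 2. Let $\Pi$ project onto the span of its at most $2N$ new probes. Write a standard Gaussian vector as its length times its direction and apply Jensen's inequality to the length. This shows that each new answer $w$ of side 1 satisfies
$$\mathbb E\big[\exp\big((p-J)\|\Pi w\|^2/4\big)\,\big|\,\text{past}\big]\le(1-1/2)^{-2N/2}=2^N.$$
Side 1 has at most $2N$ new answers. Markov's inequality gives
$$\Pr\Big[\sum_w\|\Pi w\|^2>m/24\Big]\le2^{2N^2}e^{-(p-J)m/96}.$$

The same holds with the sides exchanged. We take a union bound over both sides, the $2^B$ strings and the $K$ phases. Since $(\log2)/100<1/96$, the total failure probability is $e^{-\Omega(pm)}$. The actual transcript is one of these strings, after padding. Probes and answers of the same matrix are orthogonal. Thus, in every phase,
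$$\sum_{s,t\in\text{part 2}}\langle q_t,w_s\rangle^2\le m/12.\tag{14}$$

*Step 4: a recursion for the chain.* Assume (∗) and (14), fix $k$, and omit it from superscripts. Call a quantity *negligible* if its size is at most $J^{O(1)}\vartheta$. Enlarging $C_4$ makes such quantities as small as we need.

List the pairs $(q_t,w_t)$ of parts 0–3 in time order, and let $W$ have columns $w_t$. For $1\le j\le m^2$, set $(c_j)_t=\langle q_t,v_{j-1}\rangle$ if $q_t$ is a probe of $A_{o(j)}$, and $(c_j)_t=0$ otherwise. Then $\|c_j\|\le1$.

The probes and answers of $A_o$ form an orthonormal basis of $S_o$, and $A_o$ exchanges each pair. At the end of part 3 we have $v_{j-1}\in S_{o(j)}$. Therefore
$$v_j=Wc_j+e_j,\qquad e_j=\sum_{t:\,q_t\text{ probes }A_{o(j)}}\langle w_t,v_{j-1}\rangle q_t.\tag{15}$$
By (∗), $\|e_1\|\le J\vartheta$. Answers of different matrices are nearly orthogonal, so substituting (15) into $e_{j+1}$ gives $\|e_{j+1}\|\le\|e_j\|+J\vartheta$. All $e_j$ are thus negligible.

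Let $\widetilde\Gamma_{ts}=\langle q_t,w_s\rangle$. When the indices are grouped by matrix, $\widetilde\Gamma$ has zero diagonal blocks and two off-diagonal blocks of norm at most $1$. Hence $\|\widetilde\Gamma\|\le1$, and (15) gives $\|c_{j+1}-\widetilde\Gamma c_j\|\le\|e_j\|$.

Let $\Gamma$ be the strictly lower triangular part of $\widetilde\Gamma$ in time order. By (∗), $\|\Gamma-\widetilde\Gamma\|\le J\vartheta$, so $\|\Gamma^i\|\le2$ for $i\le m^2$. It follows that
$$c_{j+i}-\Gamma^ic_j\ \text{ is negligible whenever }j+i\le m^2.\tag{16}$$

*Step 5: the chain advances slowly.* Let $\Gamma_2$ be the principal submatrix of $\Gamma$ on part 2. We use the classical inequality
$$\|\Gamma_2^i\|^2\le\|\Gamma_2\|_F^{2i}/i!$$
for strictly triangular matrices (see Gil', 2003). To verify it, let $r_t$ be the norm of row $t$. Then $(\Gamma_2c)_t^2\le r_t^2\sum_{s<t}c_s^2$, and iteration gives $\|\Gamma_2^ic\|^2\le\|c\|^2\sum_{t_1<\dots<t_i}r_{t_1}^2\cdots r_{t_i}^2$. By (14), for $i\ge m$,
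$$\|\Gamma_2^i\|\le\big(em/(12i)\big)^{i/2}\le2^{-m}.$$

By (∗), $c_1$ is negligible on part 0. Part 1 has at most $m$ indices and $\Gamma$ is strictly lower triangular. So (16) shows that $c_{m+1}$ is negligible on parts 0 and 1. Applying (16) again, for $2m<j\le3m$ the restriction of $c_j$ to parts 0–2 has norm at most $2^{-m}$ plus a negligible term.

Let $z=(x,y)$ be a query of phase $k$ with $\|z\|\le3R$. By (∗), $x$ is nearly orthogonal to the answers of part 3. The answers on which $c_j$ is supported are orthonormal. Hence (15) gives
$$|\langle b_k,x\rangle|\le3R\sqrt m\,2^{-m}+\text{negligible}<2,$$
because $R=C_2m^2$ and $m$ is large. This proves (13).

*Step 6: regularity.* By (15) and (∗), $\langle v_0,v_j\rangle$ is negligible for $1\le j\le m^2$. If $i-j$ is odd, then $\langle v_i,v_j\rangle=0$. If it is even, then $\langle v_{i+1},v_{j+1}\rangle=\langle v_i,v_j\rangle$. So $\langle v_i,v_j\rangle$ is negligible whenever $0<|i-j|\le m^2$. In particular, $\|a_k\|,\|b_k\|\le2$.

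Choose $\sigma>0$ with $2\cosh\sigma=2+m^{-2}$, so that $1/(2m)\le\sigma\le1/m$. Using $(A_1+A_2)v_l=v_{l-1}+v_{l+1}$, direct substitution gives
$$Q^{-1}v_i=(1+4m^2)^{-1/2}\sum_{l\in\mathbb Z}e^{-\sigma|l-i|}v_l.$$
Therefore
$$\langle b_k,Q^{-1}a_k\rangle=\frac1{m\sqrt{1+4m^2}}\sum_{i=1}^m\sum_{j=2m+1}^{3m}\sum_{l\in\mathbb Z}e^{-\sigma|l-i|}\langle v_j,v_l\rangle.$$
The terms with $l=j$ contribute at least $e^{-3}/\sqrt5>0.022$. Those with $0<|l-j|\le m^2$ are negligible, and the rest contribute $O(me^{-m/2})$. The instance is thus regular.

For large $C_4$, the failure probabilities in Steps 1–3 sum to less than $0.1$. ∎

## G Proof of Lemma 2

On the tree, pass partial sums to the root and broadcast the total.

For gossip, let $z\in\mathbb Z^n$ be the inputs, with mean $\bar z$, and put $P'=(1+\gamma)P$. This matrix has eigenvalue $1+\gamma$ on $\mathbf 1$, and its other eigenvalues lie in $[0,1]$. Let $\mathsf T_r$ and $\mathsf U_r$ be the Chebyshev polynomials of the first and second kinds, and set
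$$\varrho_r=\mathsf T_r(1+\gamma)\ge\tfrac12(1+\sqrt{2\gamma})^r.$$
Let $R$ be the least integer with $\varrho_R\ge5n^{3/2}M$. Then $R=O(\gamma^{-1/2}\log(nM))$.

With $D=\lceil10n^{3/2}R^2\rceil$, run
$$y^0=Dz,\qquad y^1=P'y^0,\qquad y^{r+1}=2P'\,\mathrm{round}(y^r)-y^{r-1}.$$
Only integers are transmitted. Rounding at step $s$ adds an error $e^s$ of norm at most $2\sqrt n$, and
$$y^r=D\,\mathsf T_r(P')z+\sum_{s=1}^{r-1}\mathsf U_{r-1-s}(P')e^s.$$
Since $\|\mathsf U_j(P')\|\le(j+1)\varrho_j$, we get
$$\Big\|\frac{y^r}{D\varrho_r}-\bar z\mathbf 1\Big\|\le\frac{\sqrt nM}{\varrho_r}+\frac{2\sqrt n\,r^2}D.$$

At $r=R$ this is at most $2/(5n)$, so node $i$ recovers the sum by rounding $ny_i^R/(D\varrho_R)$. For $r<R$, the same inequality bounds $|y_i^r|$ by a polynomial in $n$, $M$ and $R$. Each message therefore has $O(\log(nM/\gamma))$ bits. ∎
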